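# An Exact Worst-Case Law for $\mathrm{KL}_{\inf}$ over Regular Moment Classes under Martingale Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bounded i.i.d. data and one mean constraint, $t$ times the empirical $\mathrm{KL}_{\inf}$ obeys a law of the iterated logarithm. We study what replaces this law when $d\ge2$ moment constraints hold only conditionally on the past. The data may be unbounded, and we assume throughout that the dual feasible set is a convex body. For every such class, $\log\frac1\delta+\frac{d-1}2\log t+\frac12\log\log\frac{et}\delta+C_d$ is a time-uniform threshold of level $\delta$. For *regular* classes, which include means on convex bodies and the heavy-tailed class used in bandits, the worst-case $(1-\delta)$-quantile is exactly $\frac{d-1}2\log t+\frac12\log\log t+\log(\mathfrak c/\delta)+o(1)$, where $\mathfrak c$ is an explicit integral. For these classes the finite-sample threshold is also optimal up to an additive constant, for all small $\delta$ and all $t\gtrsim\log(1/\delta)$. On finite alphabets with equality constraints the iterated logarithm survives, and its worst-case constant is an explicit integer between $1$ and $d$.

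## 1. Introduction

Let $Y_1,Y_2,\dots$ take values in a closed set $K\subset\mathbb R^d$, with empirical law $\widehat P_t$. Fix $\mathcal I\subset\{1,\dots,d\}$. Let $\mathcal P$ be the class of integrable laws $Q$ on $K$ with $\int y_k\,dQ\le0$ for $k\in\mathcal I$ and $\int y_k\,dQ=0$ for $k\notin\mathcal I$. Moment constraints on an observation $X$ take this form with $Y=g(X)-m$. We study
$$
Z_t:=t\,\mathrm{KL}_{\inf}(\widehat P_t)=t\inf_{Q\in\mathcal P}\mathrm{KL}(\widehat P_t\|Q).
$$
Sequential tests, confidence sequences and bandit algorithms compare $Z_t$ with a threshold. They therefore need to know how large $Z_t$ can be when the constraints are true.

Ram and Ramdas (2026) proved that $\limsup Z_t/\log\log t=1$ for nondegenerate bounded i.i.d. data and one constraint, placed at the true mean. They were motivated by the question of whether the known nonasymptotic thresholds are optimal, and they named multiple constraints and dependent data as open directions.

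The standard thresholds come from nonnegative supermartingales. They are thus valid on the set $\mathfrak P$ of all laws of adapted sequences for which the conditional law of each $Y_t$ given the past lies in $\mathcal P$. This paper determines the worst case over $\mathfrak P$.

We assume throughout that $d\ge2$ and that the dual set
$$
\Lambda:=\{\lambda\in\mathbb R^d:\ \lambda_k\ge0\text{ for }k\in\mathcal I,\ \ 1+\lambda\cdot y\ge0\text{ for }y\in K\}
$$
**is bounded and has nonempty interior**. Boundedness is strict feasibility of the constraints. Nonempty interior excludes degenerate cases such as $K=\mathbb R^d$, where $Z_t\equiv0$. We do not assume that $K$ is bounded or that $Y_t$ has a variance.

Our main result is that, for regular classes (Section 3), the iterated logarithm gives way to a different exact law:
$$
\lim_{t\to\infty}\sup_{\mathbf P\in\mathfrak P}\mathbf P\Big(Z_t\ge\tfrac{d-1}2\log t+\tfrac12\log\log t+u\Big)=\min\{1,\mathfrak c\,e^{-u}\}.\tag{1}
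$$
The limit is unchanged if the boundary is monitored at all times after $t$. For a zero mean on the unit disc, $\mathfrak c=1$. For the class $\{\mathbb EX\ge m,\ \mathbb EX^2\le B\}$, $\mathfrak c=\frac12+\frac1\pi\arcsin(m/\sqrt B)$.

The upper bound in (1) holds for every class, regular or not. It has a finite-sample version whose additive constant depends only on $d$. The constant $\mathfrak c$ is also the best possible for every semialgebraic class. All our lower bounds use dependent data, and we make no optimality claim for i.i.d. nulls.

**Related Work.** The dual form of $\mathrm{KL}_{\inf}$ is due to Honda and Takemura (2010); see Shekhar and Agrawal (2026) for vector constraints. Mixing uniformly over $\Lambda$ gives the threshold $\log\frac1\delta+d\log(1+t)+1$ (Agrawal, Koolen and Juneja, 2021). Agrawal, Juneja and Koolen (2021) use it with $d=2$ for heavy-tailed bandits. When $\Lambda$ is a simplex, the regret bound of Cover and Ordentlich (1996) lowers the coefficient to $d/2$; see also Orabona and Jun (2024) and Ryu and Wornell (2024).

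For one bounded conditional mean, Agrawal and Ramdas (2026) obtain iterated-logarithm bounds. For one constraint, independent data and a fixed time, Ming et al. (2026) remove the correction altogether. They show by a two-step example that their inequality fails under sequential dependence.

In adaptive regression, self-normalized vector martingales are known to violate the iterated logarithm (Lai and Wei, 1982; Lattimore, 2023; Whitehouse et al., 2023). A factor $d-1$ appears in the upper bounds of Janz (2026). Our extremal process adapts the feedback designs of this literature, in particular the choice of each covariate orthogonal to a current estimate (Chen et al., 2026).

We also borrow the equalizing role of Jeffreys priors (Clarke and Barron, 1994) and the Bayesian embedding of Sternby (1977). Appendix A uses a Dubiner-type metric on convex bodies (see Dai and Prymak, 2024) and the gradient-map volume argument of Klartag (2006).

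Section 2 proves the upper law, Section 3 the matching lower law, and Section 4 the finite-sample results. Appendix A contains the deferred proofs, Appendix B treats concrete classes, and Appendix C treats finite alphabets.

## 2. An Upper Law for the Empirical $\mathrm{KL}_{\inf}$ under Martingale Dependence

Write $\Omega:=\operatorname{int}\Lambda\setminus\{0\}$. If the closed ball of radius $r$ about $\lambda$ lies in $\Lambda$, then $\lambda-ry/|y|\in\Lambda$, and so
$$
|y|\le(1+\lambda\cdot y)/r\qquad(y\in K).\tag{2}
$$
Thus, locally uniformly in $\lambda\in\Omega$, the set $K\cap\lambda^\perp$ is bounded and $1+\lambda\cdot y$ is bounded away from zero on $K$.

Call a law $Q$ *silent* for $\lambda\in\Omega$ if it has mean zero and is carried by $K\cap\lambda^\perp$. With $\Sigma_Q:=\int yy^\top dQ$, define
$$
J(\lambda):=\max_{Q\text{ silent for }\lambda}\sqrt{\det(\Sigma_Q|_{\lambda^\perp})},\qquad j(\lambda):=\frac{\sqrt{d-1}}{(2\pi)^{d/2}}\frac{J(\lambda)}{|\lambda|},\qquad \mathfrak c:=\int_\Omega j(\lambda)\,d\lambda .
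$$
We set $J(\lambda)=0$ if no silent law exists. By weak compactness, the maximum is attained and $J$ is upper semicontinuous. Finally, for $t\ge2$, put
$$
W_t:=\frac{e^{Z_t}}{t^{(d-1)/2}\sqrt{\log t}}.
$$
The symbol $C_d$ denotes constants that depend only on $d$.

**Theorem 1.** *We have $\mathfrak c\le C_d$, and for every $x>0$,*
$$
\boxed{\ \lim_{T\to\infty}\ \sup_{\mathbf P\in\mathfrak P}\mathbf P\Big(\sup_{t\ge T}W_t\ge x\Big)\le\frac{\mathfrak c}x.\ }
$$
*Moreover, $\mathbb E_{\mathbf P}[\limsup_tW_t]\le\mathfrak c$ for every $\mathbf P\in\mathfrak P$.*

To see where the rate comes from, let
$$
f_t(\lambda):=\sum_{i\le t}\log(1+\lambda\cdot Y_i),
$$
and let $\widehat\lambda_t$ be any maximizer of $f_t$ on $\Lambda$. Under $\mathfrak P$, every mixture of the processes $e^{f_t(\lambda)}$ is a nonnegative supermartingale. So $f_t$ can have a high peak only if that peak is narrow.

In $d-1$ directions the curvature can be of order $t$. Along the ray through $\widehat\lambda_t$, however, $f_t$ climbs from $f_t(0)=0$ to its maximum, so the curvature there is only of the order of that maximum. The next two lemmas, proved in Appendix A, make this precise.

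**Lemma 2.** $Z_t=\max_\Lambda f_t$.

**Lemma 3.** *There is a probability density $p_*$, positive on $\Omega$, such that for every $t\ge1$ and every sequence in $K$,*
$$
\int_{\Lambda\cap D_t}e^{f_t}p_*\ \ge\ \frac{e^{Z_t}}{C_d\,t^{(d-1)/2}\sqrt{1+Z_t}}.
$$
*Here $D_t$ is the ball about $\widehat\lambda_t$ of radius $C_d\operatorname{diam}(\Lambda)\big(t^{-1/2}+(1+Z_t)^{-1/2}\big)$. In addition, $\mathfrak c\le C_d$.*

**Proof of Theorem 1.** Fix $\varepsilon>0$. By the Vitali–Carathéodory theorem there is a lower semicontinuous $\bar j>j$ on $\Omega$ with $\int\bar j\le\mathfrak c+\varepsilon$. Put $\bar M_t:=\int_\Omega e^{f_t}\bar j$. We show that for each $\gamma\in(0,1)$ there is a deterministic $T$ such that
$$
\mathbf P\big(W_t\le\max\{\gamma,\bar M_t\}\text{ for all }t\ge T\big)\ge1-3\gamma\qquad\text{for all }\mathbf P\in\mathfrak P.\tag{3}
$$
Ville's inequality then gives the boxed bound. Letting $\gamma\to0$ also gives $\limsup W_t\le\bar M_\infty$ almost surely, and hence the bound on the mean.

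Call $t$ *active* if $W_t\ge\gamma$. The function $e^z/\sqrt{1+z}$ is increasing. So Lemma 3 provides a constant $\gamma'>0$ and deterministic radii $r_t\to0$ such that, at all large active times,
$$
\int_{|\lambda-\widehat\lambda_t|\le r_t}e^{f_t}p_*\ge\gamma'.\tag{4}
$$
We now define three sets of paths, each of probability at least $1-\gamma$ under every $\mathbf P\in\mathfrak P$.

*Step 1: the height of the peak.* With probability at least $1-\gamma$, we have $\sup_t\int e^{f_t}p_*\le1/\gamma$. On this event, Lemma 3 gives $Z_t=(\frac{d-1}2+o(1))\log t$ uniformly over active times.

*Step 2: its location.* Choose $r>0$ so small that the $2r$-neighborhood $O$ of $\partial\Lambda\cup\{0\}$ has $p_*$-mass at most $\gamma\gamma'$. With probability at least $1-\gamma$, we have $\int_Oe^{f_t}p_*<\gamma'$ for all $t$. By (4), at large active times $\widehat\lambda_t$ then lies in the compact set
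$$
\Gamma:=\{\lambda\in\Lambda:\operatorname{dist}(\lambda,\partial\Lambda\cup\{0\})\ge r\}.
$$

*Step 3: few large increments.* For each integer $k>4/r$, cover $\Gamma$ by finitely many balls of radius $1/k$ centered in $\Gamma$. Let $\mathcal D_k$ consist of the concentric balls of radius $2/k$.

For $D\in\mathcal D_k$, the process $M^D_t:=\int_De^{f_t}p_*$ satisfies $M_t^D=M^D_{t-1}(1+b^D_t\cdot Y_t)$ with a predictable barycenter $b_t^D\in D$. Let $N_t^D$ count the indices $i\le t$ with $|b_i^D\cdot Y_i|\ge1/k$. There is $q>1$ with $q\sqrt{1+s}\le1+s/2$ whenever $s\ge-1$ and $|s|\ge1/k$. Hence $q^{N^D_t}\sqrt{M_t^D}$ is a supermartingale.

By Ville's inequality there is a constant $n_k$ such that, with probability at least $1-\gamma2^{-k}$,
$$
M_t^D\ge\gamma'\ \Longrightarrow\ N^D_t\le n_k\qquad\text{for all }t\text{ and all }D\in\mathcal D_k.
$$
Intersect these events over $k$. At a large active time, (4) gives a ball $D\in\mathcal D_k$ that contains $\widehat\lambda_t$ and has $M_t^D\ge\gamma'$. Applying (2) at $b_i^D$, we get
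$$
|Y_i|\le4/r\quad\text{and}\quad|\widehat\lambda_t\cdot Y_i|\le(1+16/r)/k\qquad\text{for all but }n_k\text{ indices }i\le t.\tag{5}
$$

*Step 4: its width.* Suppose that no $T$ works on the intersection of the three sets. Then there is a sequence of paths in this intersection, with active times $t\to\infty$, along which $W_t>\bar M_t$. By (5) we may pass to a subsequence with $\widehat\lambda_t\to\lambda\in\Gamma$ and $\widehat P_t\to Q$ weakly, where $Q$ is carried by $K\cap\lambda^\perp$. Put
$$
s_i:=\widehat\lambda_t\cdot Y_i,\qquad a_i:=\frac{Y_i}{1+s_i},\qquad H_t:=\sum_{i\le t}a_ia_i^\top .
$$
Then $|a_i|\le1/r$ by (2), and $\sum a_i=0$ because $\widehat\lambda_t$ is interior. Together with (5), this shows that $Q$ has mean zero and that $H_t/t\to\Sigma_Q$. So $Q$ is silent for $\lambda$.

The identity $\sum a_i=0$ also gives
$$
Z_t=\sum_{i\le t}\chi(s_i),\qquad\text{where }\chi(s):=\log(1+s)-\frac s{1+s}\ge0.\tag{6}
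$$
As $s\to0$, we have $2\chi(s)\sim s^2/(1+s)^2$. Hence (5) and Step 1 yield
$$
\widehat\lambda_t^\top H_t\widehat\lambda_t=\sum_{i\le t}\frac{s_i^2}{(1+s_i)^2}\le(2+o(1))Z_t=(d-1+o(1))\log t .
$$
Let $H_t':=H_t+\sqrt{\log t}\,\mathrm{Id}$. Fischer's determinant inequality, for the splitting $\mathbb R\widehat\lambda_t\oplus\widehat\lambda_t^\perp$, gives
$$
\det H'_t\le\frac{d-1}{|\lambda|^2}\big(J(\lambda)^2+o(1)\big)\,t^{d-1}\log t .
$$
For small $\eta>0$ and $|v|\le\eta r$, Taylor's theorem gives
$$
f_t(\widehat\lambda_t+v)\ge Z_t-\frac{v^\top H'_tv}{2(1-\eta)^2}.
$$
All eigenvalues of $H_t'$ diverge, so the Gaussian integral over $|v|\le\eta r$ is asymptotic to the integral over $\mathbb R^d$. Therefore
$$
\limsup\frac{W_t}{\bar M_t}\le\frac{j(\lambda)}{(1-\eta)^d\inf_{|\lambda'-\lambda|\le2\eta r}\bar j(\lambda')}.
$$
For small $\eta$ the right side is less than $1$. This contradiction proves (3). ∎

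## 3. A Matching Lower Law for the Empirical $\mathrm{KL}_{\inf}$

Call the class *regular* if $J$ is continuous and positive on $\Omega$. Call it *tame* if $J$ is continuous and positive on an open set $U\subset\Omega$ and vanishes almost everywhere on $\Omega\setminus U$. A regular class is tame with $U=\Omega$. Appendix B gives examples of both kinds.

**Theorem 4.** *(a) If the class is regular, there is $\mathbf P\in\mathfrak P$ under which, almost surely,*
$$
\boxed{\ Z_t=\frac{d-1}2\log t+\frac12\log\log t+\log\mathfrak c+o(1).\ }
$$
*Furthermore, for every $x>0$,*
$$
\boxed{\ \lim_{t\to\infty}\sup_{\mathbf P\in\mathfrak P}\mathbf P(W_t\ge x)=\lim_{T\to\infty}\sup_{\mathbf P\in\mathfrak P}\mathbf P\Big(\sup_{t\ge T}W_t\ge x\Big)=\min\Big\{1,\frac{\mathfrak c}x\Big\}.\ }
$$
*(b) If the class is tame, there is $\mathbf P\in\mathfrak P$ under which $W_t$ converges almost surely to a limit of mean $\mathfrak c$. Moreover,*
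$$
\lim_{x\to\infty}x\,\liminf_{t\to\infty}\sup_{\mathbf P\in\mathfrak P}\mathbf P(W_t\ge x)=\mathfrak c .
$$

The idea is to draw each observation from a law that is silent for the current bet of the mixture. The mixture martingale then stays constant while the data keep narrowing the peak of $f_t$, and so the peak must rise.

Assume that the class is tame and that $U$ is nonempty. For $\lambda\in U$, select measurably a silent law $Q^\lambda$ that attains $J(\lambda)$. By strict concavity of $\log\det$, its second-moment matrix $\Sigma^\lambda$ depends only on the line $\mathbb R\lambda$, which is its kernel. The map $\lambda\mapsto\Sigma^\lambda$ is continuous on $U$, because continuity of $J$ makes weak limits of maximizers again maximizers.

A *rule* chooses, as a function of the past, a mean-zero law $Q_t$ on $K$ with bounded support. Drawing $Y_t\sim Q_t$ defines a law $\mathbf P\in\mathfrak P$.

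Let $p$ be a probability density that vanishes off $U$ and is continuous almost everywhere. Let $\mathbf Q$ be the joint law obtained by drawing $\theta\sim p$ and then $Y_t\sim(1+\theta\cdot y)Q_t(dy)$. With $\mathcal G_t:=\sigma(Y_1,\dots,Y_t)$, put
$$
M_t:=\int e^{f_t}p,\qquad b_t:=\mathbb E_{\mathbf Q}[\theta\mid\mathcal G_{t-1}].
$$
Then $M_t$ is the density of $\mathbf Q$ with respect to $\mathbf P$ on $\mathcal G_t$, and $M_t=M_{t-1}(1+b_t\cdot Y_t)$. Under $\mathbf Q$, the law of $Y_t$ given $\mathcal G_{t-1}$ is $(1+b_t\cdot y)Q_t(dy)$.

Let $C_t:=\operatorname{Cov}_{\mathbf Q}(\theta\mid\mathcal G_t)$. Both $b_t$ and $C_t$ converge, to the conditional mean $b_\infty$ and covariance $C_\infty$ of $\theta$ given $\mathcal G_\infty$. Bayes' formula gives $b_{t+1}-b_t=C_{t-1}Y_t/(1+b_t\cdot Y_t)$. Since $b_t$ is a bounded martingale,
$$
\sum_t\int\frac{|C_{t-1}y|^2}{1+b_t\cdot y}\,Q_t(dy)<\infty\qquad\mathbf Q\text{-almost surely}.\tag{7}
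$$

**Lemma 5.** *Fix a law $R$ with $\Sigma_R\succ0$. Then $\mathbf Q$-almost surely, if $Q_t=R$ infinitely often, we have $b_t\to\theta$ and $M_t\to\infty$.*

**Proof.** By (7), $C_\infty\Sigma_R=0$. So $C_\infty=0$ and $b_t\to\theta\in\Omega$. The conditional Borel–Cantelli lemma then shows that $b_t\cdot Y_t\not\to0$. The $\mathbf Q$-supermartingale $1/M_t$ converges, and a positive limit would force $b_t\cdot Y_t\to0$. ∎

**Lemma 6.** *Consider the event that, for all large $t$, the rule plays $Q_t=Q^{\lambda_t}$, where $b_t\in\mathbb R\lambda_t$ and the predictable points $\lambda_t$ stay in a compact subset of $U$. On this event, $\mathbf Q$-almost surely,*
$$
W_t\to M_\infty\,j(\theta)/p(\theta).
$$
*Also, $V_t:=\sum_{i\le t}Y_iY_i^\top$ satisfies $V_t/t\to\Sigma^\theta$ and $\det V_t\asymp t^{d-1}\log t$.*

**Proof.** On the event, $(Y_t)$ is bounded and $M_t$ is eventually a positive constant.

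*Step 1: the direction of $\theta$ is learned.* Let $\lambda$ be any limit point of $(\lambda_t)$. Then $b_\infty\in\mathbb R\lambda$, and (7) gives $C_\infty\Sigma^\lambda=0$. So the law of $\theta$ given $\mathcal G_\infty$ is carried by $\mathbb R\lambda$.

Since $\theta\ne0$, all limit points of $(\lambda_t)$ lie on $\mathbb R\theta$. Hence $\theta\cdot Y_t\to0$ and $\Sigma^{\lambda_t}\to\Sigma^\theta$. At the silent steps, the law of $Y_t$ given $\mathcal G_{t-1}$ is $Q^{\lambda_t}$ itself. Localize on compact subsets of $U$, and apply the strong law and the upper iterated-logarithm bound for bounded martingale differences. This gives
$$
V_t/t\to\Sigma^\theta,\qquad S_t:=\sum_{i\le t}Y_i=O(\sqrt{t\log\log t}).
$$
The posterior densities are at most $(e^{Z_t}/M_t)\,p$, yet they converge weakly to a law carried by a line. Therefore $Z_t\to\infty$.

*Step 2: the length of $\theta$ is learned.* Let $\mathbf Q'$ be the joint law with the same rule but with $\theta$ uniform on $\Lambda$, so that $\mathbf Q\ll\mathbf Q'$. Under $\mathbf Q'$ the posterior density is proportional to $e^{-F}$, where $F:=Z_t-f_t$.

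Convexity gives $F(\lambda)/2\ge F((\lambda+\widehat\lambda_t)/2)$, and so $\int_\Lambda e^{-F/2}\le2^d\int_\Lambda e^{-F}$. By Jensen's inequality,
$$
\mathbb E_{\mathbf Q'}[Z_t-f_t(\theta)\mid\mathcal G_t]\le2d.\tag{8}
$$
By Fatou's lemma, $Z_t-f_t(\theta)$ is almost surely bounded along a subsequence.

Choose $\alpha>1$ with $\alpha\theta\in\Omega$. If $\sum(\theta\cdot Y_i)^2$ were finite, we would have $Z_t\ge f_t(\alpha\theta)=\alpha f_t(\theta)+O(1)$. Along the subsequence this contradicts $Z_t\to\infty$. So $\sum(\theta\cdot Y_i)^2=\infty$.

It follows that the least eigenvalue of $V_t$ diverges. Otherwise, by monotonicity and compactness, some unit vector $e$ would have $\sum(e\cdot Y_i)^2<\infty$. Then $\Sigma^\theta e=0$, so $e\in\mathbb R\theta$, which we have just excluded.

Thus $f_t$ is strongly concave on $\Lambda$ with a diverging modulus. By (8), $\mathbb E_{\mathbf Q'}[|\theta-\widehat\lambda_t|^2\mid\mathcal G_t]\to0$. Martingale convergence now gives $\widehat\lambda_t\to\theta$ under $\mathbf Q'$, and hence under $\mathbf Q$. In particular $\theta$ is determined by the data, and the $\mathbf Q$-posterior converges to the point mass at $\theta$.

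*Step 3: Laplace's method.* Use $s_i$, $a_i$ and $H_t$ from the proof of Theorem 1. For large $t$ the vectors $a_i$ are uniformly bounded, and $H_t$ is within a constant factor of $V_t$.

A small fixed ball about $\widehat\lambda_t$ has posterior mass tending to one. On it, $p$ is nearly constant and $Z_t-f_t(\widehat\lambda_t+v)$ is within a factor close to one of $v^\top H_tv/2$. Letting the radius tend to zero gives
$$
M_\infty\sim(2\pi)^{d/2}\,p(\theta)\,\frac{e^{Z_t}}{\sqrt{\det H_t}}.\tag{9}
$$
Since $t^{d-1}\lesssim\det H_t\lesssim t^d$, we obtain $Z_t\asymp\log t$.

Because $\theta\cdot Y_i\to0$ and $\widehat\lambda_t\to\theta$, the $s_i$ are uniformly small once $i$ and $t$ are large. Hence $H_t/t\to\Sigma^\theta$, and (6) gives $\widehat\lambda_t^\top H_t\widehat\lambda_t\sim2Z_t$. Using $\sum a_i=0$ once more,
$$
H_t\widehat\lambda_t=S_t-\sum_{i\le t}\frac{s_i^2}{(1+s_i)^2}Y_i=O(\sqrt{t\log\log t}).
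$$
In the splitting $\mathbb R\widehat\lambda_t\oplus\widehat\lambda_t^\perp$, the off-diagonal block therefore contributes only $O(\log\log t)=o(Z_t)$ to the Schur complement. Consequently
$$
\det H_t\sim t^{d-1}J(\theta)^2\,\frac{2Z_t}{|\theta|^2}.
$$
Substituting into (9) first gives $2Z_t\sim(d-1)\log t$, and then the claims. ∎

**Proof of Theorem 4.** If $\mathfrak c=0$, part (b) follows from Theorem 1. So let $\mathfrak c>0$ and take $p=j/\mathfrak c$. Fix $\eta>0$ and a target $A\ge1$.

*Small-stakes laws.* Given $\lambda\in U$, average $Q^\lambda$ and $Q^{\lambda'}$ for a nearby $\lambda'$ that is not parallel to $\lambda$. The result has mean zero, bounded support and a positive definite covariance. If $\lambda'$ is close enough, then $|b\cdot y|\le\eta$ on its support for every $b\in\Lambda$ whose direction is near that of $\lambda$.

Taking a countable subcover, we obtain such laws $R^\lambda$ for all $\lambda\in U$, with only finitely many distinct laws on each compact subset of $U$.

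*(a) Regular classes.* If $0\notin\operatorname{int}\Lambda$, put $\lambda_t:=b_t$. These points converge to $b_\infty\in\operatorname{int}\Lambda=\Omega$. If $0\in\operatorname{int}\Lambda$, choose $\lambda_t$ on a fixed small sphere about $0$ with $b_t\in\mathbb R_+\lambda_t$. In both cases $(\lambda_t)$ stays in a compact subset of $\Omega$, $\mathbf Q$-almost surely.

Play $R^{\lambda_t}$ while $M_{t-1}<A$, and play $Q^{\lambda_t}$ afterwards. By Lemma 5 the first phase ends $\mathbf Q$-almost surely, and then $M_\infty\in[A,(1+\eta)A]$. By Lemma 6, $W_t\to\mathfrak cM_\infty$ under $\mathbf Q$. Since $M_\infty$ is $\mathbf Q$-almost surely finite, $\mathbf Q=M_\infty\mathbf P$ on $\mathcal G_\infty$.

For $A=1$ we have $M_t\equiv1$, which gives the first boxed claim. For $A>\max\{1,x/\mathfrak c\}$ we have
$$
\liminf_t\mathbf P(W_t\ge x)\ge\mathbf P(M_\infty>0)=\mathbb E_{\mathbf Q}[1/M_\infty]\ge\frac1{(1+\eta)A}.
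$$
Together with Theorem 1, this gives the second.

*(b) Tame classes.* Let $U_1\subset U_2\subset\cdots$ be finite unions of closed cubes in $U$ whose interiors exhaust $U$. Fix one of the laws $R^\lambda$ and call it $R$. At time $t$, let $n-1$ be the number of forced steps so far, and use this rule:

1. If $b_t\notin U_n$, make a *forced* step by playing $R$.
2. Otherwise, if $M_{t-1}<A$, play $R^{b_t}$.
3. Otherwise, play $Q^{b_t}$.

Infinitely many forced steps would give $b_t\to\theta\in U$ by Lemma 5, which rules them out. So $b_t$ eventually stays in a single $U_n$. By Lemma 5 again, all late steps are of the third kind.

As in (a), $\mathbf Q=M_\infty\mathbf P$ and $W_t\to\mathfrak cM_\infty$ on $\{M_\infty>0\}$. This already uses up the bound $\mathbb E_{\mathbf P}\limsup W_t\le\mathfrak c$, so $W_t\to0$ on the complement. This proves the first claim.

For the second claim, it suffices to show that $\mathbf Q(M_\infty\le(1+\eta)A)\to1$ as $A\to\infty$. Until $\tau_A:=\min\{t:M_t\ge A\}$, the rule agrees with the rule for $A=\infty$. Under the latter rule, forced steps cease, $b_t\to\theta$ and $M_t\to\infty$. Also, $\theta$ lies almost surely in the interior of the final $U_n$, since each $\partial U_n$ is a null set.

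Hence $\tau_A\to\infty$ and $\mathbb E_{\mathbf Q}|b_{\tau_A+1}-\theta|^2\to0$. By Doob's inequality, $\sup_{t>\tau_A}|b_t-\theta|\to0$ in probability under the rule with target $A$. So, with probability tending to one, no forced step occurs at or after $\tau_A$. In that case $M_\infty\le(1+\eta)A$. ∎

## 4. Beyond the Asymptotic Regime: An Optimal Finite-Sample Threshold

Theorems 1 and 4 fix the level and let $t$ grow. Sequential tests typically stop when $t$ is of order $\log(1/\delta)$, so a statement that is uniform in both parameters is also needed. Define
$$
\beta(t,\delta):=\log\frac1\delta+\frac{d-1}2\log t+\frac12\log\log\frac{et}\delta .
$$

**Theorem 7.** *(a) For every class, every $\mathbf P\in\mathfrak P$ and every $\delta\in(0,1)$,*
$$
\boxed{\ \mathbf P\big(\exists t\ge1:\ Z_t\ge\beta(t,\delta)+C_d\big)\le\delta.\ }
$$
*(b) If the class is tame and $\mathfrak c>0$, there is a constant $C_{\mathcal P}$ such that, whenever $\delta\le1/C_{\mathcal P}$ and $t\ge C_{\mathcal P}\log(1/\delta)$,*
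$$
\sup_{\mathbf P\in\mathfrak P}\mathbf P\big(Z_t\ge\beta(t,\delta)-C_{\mathcal P}\big)>\delta .
$$

In the setting of (b), none of the three terms of $\beta$ can be improved, even for a test at one fixed time.

**Proof.** (a) Let $u:=\log\frac1\delta+\frac{d-1}2\log t+\log C_d$, with $C_d\ge1$ from Lemma 3. By that lemma and Ville's inequality, with probability at least $1-\delta$,
$$
Z_t-\tfrac12\log(1+Z_t)<u\qquad\text{for all }t.
$$
This implies $Z_t<2u$, and then $Z_t<u+\frac12\log(1+2u)$. The last expression exceeds $\beta(t,\delta)$ by at most a constant depending on $d$.

(b) In this part, constants depend on the class. Let $p$ be uniform on a closed ball $D\subset U$, so that $b_i\in D$ at all times. Take $R$ as in the previous proof. Choose $L\ge2$ with $1+b\cdot y\in[1/L,L]$ for $b\in D$ and $y\in\operatorname{supp}R$, and put $A:=1/(2L\delta)$.

Play $Q^{b_i}$ for $t_0:=\lfloor t/2\rfloor$ steps. Then play $R$ until $M_i\ge A$, and then return to $Q^{b_i}$. The number $\tau$ of $R$-steps is at least $m:=\lfloor\log A/\log L\rfloor$. If $C_{\mathcal P}$ is large, each of the following events has $\mathbf Q$-probability at least $0.9$.

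- The matrix $V_{t_0}$ has $d-1$ eigenvalues at least $ct$, and $\det V_{t_0}\ge ct^{d-1}\log t$. This follows from Lemma 6.
- The first $m$ of the $R$-steps contribute at least $cm\,\mathrm{Id}$ to $V$. Indeed, given $\theta$ they are bounded and i.i.d., with second-moment matrix at least $\Sigma_R/L$.
- We have $\tau\le t/2$. Indeed, each $R$-step raises $\log M$ in conditional mean by $\int(1+b_i\cdot y)\log(1+b_i\cdot y)\,dR\ge c$, so $\mathbb E_{\mathbf Q}\tau\le\log(LA)/c$.

On their intersection, $A\le M_t\le LA$ and
$$
\det V_t\ge c\,t^{d-1}(\log t+m)\ge c'\,t^{d-1}\log(et/\delta).
$$
The observations are bounded by a deterministic constant. Hence $f_t(\lambda)\le Z_t-c(\lambda-\widehat\lambda_t)^\top V_t(\lambda-\widehat\lambda_t)$ on $\Lambda$, and so $M_t\le Ce^{Z_t}/\sqrt{\det V_t}$. Thus $Z_t\ge\beta(t,\delta)-C$ on the intersection. This event has $\mathbf P$-probability at least $0.7/(LA)>\delta$. ∎

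## 5. Conclusion

For regular classes with $d\ge2$ conditional constraints, the worst-case size of $Z_t$ is $\frac{d-1}2\log t+\frac12\log\log t$, and the worst-case excess has the limiting tail $\min\{1,\mathfrak ce^{-u}\}$. A logarithmic correction is therefore unavoidable in any threshold that is valid under martingale dependence, and time uniformity adds nothing to it asymptotically.

Two questions remain open. We have not made $C_d$ numerically explicit. Also, when $\mathfrak c=0$ our upper bounds hold but need not give the right order, and we determine that order only for finite alphabets with equality constraints.

## Appendix A. Omitted Proofs

**Proof of Lemma 2.** For $Q\in\mathcal P$ and $\lambda\in\Lambda$, we have $\int(1+\lambda\cdot y)\,dQ\le1$. So Jensen's inequality gives $t\,\mathrm{KL}(\widehat P_t\|Q)\ge f_t(\lambda)$.

For the converse, let $N$ be the cone of nonnegative vectors supported on $\mathcal I$, and let $F:=\operatorname{conv}K+N$. Then $\Lambda=\{\lambda:\lambda\cdot z\ge-1\text{ for all }z\in F\}$. Since $\Lambda$ is bounded, $0\in\operatorname{int}F$.

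Put $Q_0:=\widehat P_t/(1+\widehat\lambda_t\cdot y)$, $v:=\int y\,dQ_0$ and $a:=\widehat\lambda_t\cdot v$. The measure $Q_0$ has mass $1-a$. Optimality gives $\lambda\cdot v\le a$ on $\Lambda$, and in particular $a\ge0$.

By the bipolar theorem, $-v/(a+\varepsilon)\in F$ for every $\varepsilon>0$. Write this point as $\int y\,dR+n$, with $R$ a finitely supported law on $K$ and $n\in N$. Then $Q:=(Q_0+(a+\varepsilon)R)/(1+\varepsilon)$ lies in $\mathcal P$, and
$$
t\,\mathrm{KL}(\widehat P_t\|Q)\le f_t(\widehat\lambda_t)+t\log(1+\varepsilon).\qquad∎
$$

In the rest of this appendix, constants depend only on $d$. Let $o$ be the centroid of $\Lambda$. Let $\mathcal L$ be the set of affine functions $\ell$ that are nonnegative on $\Lambda$ and have $\ell(o)=1$. By Minkowski's centroid inequality, $\ell\le d+1$ on $\Lambda$. Define
$$
\Delta(x):=\min_{\mathcal L}\ell(x),\qquad\rho(x,x'):=\max_{\mathcal L}\big|\sqrt{\ell(x)}-\sqrt{\ell(x')}\big|,\qquad\|v\|_x:=\max_{\mathcal L}\frac{|\nabla\ell\cdot v|}{\sqrt{\ell(x)}}.
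$$
Here $1-\Delta$ is the gauge of $\Lambda$ about $o$. Also $|x-x'|\le C\operatorname{diam}(\Lambda)\rho(x,x')$. On $\operatorname{int}\Lambda$, put
$$
E_x:=\{v:\|v\|_x\le1\},\qquad w(x):=1/\operatorname{vol}E_x,\qquad\mu(dx):=w(x)\,dx .
$$

**Lemma 8.** *For every convex body $\Lambda\subset\mathbb R^d$:*

*(a) $\int\Delta^{-3/8}d\mu\le C$.*

*(b) $\mu\{\rho(x_0,\cdot)\le R\}\le CR^d$ for all $x_0\in\Lambda$ and $R>0$.*

**Proof.** (a) Translate so that $o=0$. We use the universal self-concordant barrier (Nesterov and Nemirovskii, 1994, Chapter 2). It is a smooth convex function $\phi$ on $\operatorname{int}\Lambda$ such that, for some $\nu\le C$,
$$
\{x+v:v^\top\nabla^2\phi(x)v<1\}\subset\Lambda,\qquad\nabla\phi(x)\cdot(x'-x)\le\nu\quad(x'\in\Lambda).
$$
Put $\psi(x):=\int_0^1\phi(sx)\,ds$. The first property gives $v^\top\nabla^2\phi(x)v\ge(\nabla\ell\cdot v)^2/\ell(x)^2$ for all $\ell\in\mathcal L$. Hence
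$$
v^\top\nabla^2\psi(x)v\ge\frac{(\nabla\ell\cdot v)^2}4\int_{1/2}^1\frac{ds}{(1-s+s\ell(x))^2}=\frac{(\nabla\ell\cdot v)^2}{4\ell(x)(1+\ell(x))}.
$$
So $v^\top\nabla^2\psi(x)v\ge c\|v\|_x^2$, and therefore $w\le C\sqrt{\det\nabla^2\psi}$.

Since $x+\Delta(x)\Lambda\subset\Lambda$, the second property gives $\nabla\phi(x)\in(\nu/\Delta(x))\Lambda^\circ$, where $\Lambda^\circ$ is the polar body. As $\Delta(sx)\ge\max\{1-s,\Delta(x)\}$, it follows that
$$
\nabla\psi(x)\in\nu\big(1+\log(1/\Delta(x))\big)\Lambda^\circ .
$$
The shell $A_k:=\{2^{-k-1}<\Delta\le2^{-k}\}$ has volume at most $d2^{-k}\operatorname{vol}\Lambda$. The map $\nabla\psi$ is injective, so $\int_{A_k}\det\nabla^2\psi\le C(k+2)^d\operatorname{vol}\Lambda^\circ$. The Cauchy–Schwarz and Blaschke–Santaló inequalities now give
$$
\mu(A_k)\le C2^{-k/2}(k+2)^{d/2}.
$$
Multiplying by $2^{3(k+1)/8}$ and summing over $k\ge0$ proves (a).

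(b) The set $\Lambda':=\{x\in\Lambda:\rho(x_0,x)\le2R\}$ is a convex body. Mark its associated objects with primes. Any affine function $\ell'$ with $0\le\ell'\le h$ on $\Lambda'$ satisfies $|\nabla\ell'\cdot v|\le\sqrt{h\,\ell'(x)}\,\|v\|_x'$.

Let $x\in\operatorname{int}\Lambda$ satisfy $\rho(x_0,x)\le R$. Take $\ell\in\mathcal L$ and put $a:=\sqrt{\ell(x_0)}$.

- If $a\le4R$, use $\ell'=\ell$ and $h=36R^2$.
- If $a>4R$, use $\ell'=\ell-(a-2R)^2$ and $h=8aR$, and note that $\sqrt{\ell(x)}\ge3a/4$.

Both cases give $\|v\|_x\le11R\|v\|'_x$. Thus $w(x)\le(11R)^dw'(x)$. Finally, $\int w'\le C$ by part (a) applied to $\Lambda'$. ∎

**Proof of Lemma 3.** Define
$$
G(x):=\frac1{\rho(0,x)}+\frac1{\rho(0,x)^{1/2}\Delta(x)^{1/4}}.
$$
Young's inequality gives $G\le C\big(\rho(0,\cdot)^{-3/2}+\Delta^{-3/8}\big)$. Since $d\ge2$, Lemma 8 yields $\int G\,d\mu\le C$. Let $p_*$ be the probability density proportional to $Gw$, so that $p_*\ge cGw$.

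Write $f=f_t$, $x=\widehat\lambda_t$, $Z=Z_t$, $z=1+Z$ and $\epsilon=t^{-1/2}$. We construct a tube on which $f$ is nearly maximal, and then bound its mass from below.

*Step 1: a radial segment.* Put
$$
r:=\inf\{s>0:x\in s\Lambda\}\in[0,1],\qquad\eta:=\frac12\max\Big\{\frac1z,\sqrt{\frac{1-r}z}\Big\},\qquad x':=(1-\eta)x .
$$
Note that $\eta\le\frac12$ and $1-r+\eta\le6z\eta^2$. We claim that $f\ge Z-1$ on $[x',x]$. This is trivial if $x=0$. If $\eta=1/(2z)$, it follows from concavity and $f(0)=0$.

Otherwise $0<r<1$, so the radial derivative of $f$ vanishes at $x$. The numbers $u_i:=1/(1+x\cdot Y_i)$ then satisfy $\sum(u_i-1)=0$ and $u_i\le1/(1-r)$. Since $u-1-\log u\ge(u-1)^2/(2\max\{u,1\})$, we get
$$
Z=\sum(u_i-1-\log u_i)\ge\frac{1-r}2\sum(u_i-1)^2 .
$$
Using $\log(1+s)\ge s-s^2$ for $s\ge-\frac12$, we conclude that
$$
f(x')-Z=\sum\log\big(1+\eta(u_i-1)\big)\ge-\frac{2\eta^2Z}{1-r}\ge-1 .
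$$

*Step 2: its length.* Let $L:=\rho(x,x')$ and $R:=\rho(0,x)$. On the segment, $\rho(0,\cdot)\le R$. For each $\ell\in\mathcal L$,
$$
\big|\sqrt{\ell(x')}-\sqrt{\ell(x)}\big|=\frac{\eta|\ell(0)-\ell(x)|}{\sqrt{\ell(x')}+\sqrt{\ell(x)}}\ge\frac\eta2\big|\sqrt{\ell(0)}-\sqrt{\ell(x)}\big|.
$$
Hence $L\ge\eta R/2$.

If $r>\frac12$, choose $\ell\in\mathcal L$ that vanishes at the boundary point $x/r$. Put $a^2:=\ell(x')=(1-r+\eta r)\ell(0)$ with $a\ge0$. Then $\ell\le a^2$ on the segment, and the identity above gives
$$
L\ge\frac{\eta ra}{2(1-r+\eta r)}\ge\frac a{24z\eta}.
$$

*Step 3: thickening.* For $q\in[x',x]$, put
$$
\tilde q:=\Big(1-\frac1{2t}\Big)q+\frac o{2t},\qquad T_q:=\tilde q+\frac\epsilon4E_{\tilde q}.
$$
Every $\ell\in\mathcal L$ has $\ell(\tilde q)\ge\epsilon^2/2$. So $|\ell/\ell(\tilde q)-1|\le\frac12$ on $T_q$. It follows that $T_q\subset\operatorname{int}\Lambda$ and $\mu(T_q)\ge c\epsilon^d$. The definitions also give $\rho(q,\cdot)\le C_0\epsilon$ on $T_q$.

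Each function $\lambda\mapsto1+\lambda\cdot Y_i$ is a positive multiple of some $\ell_i\in\mathcal L$. Hence $f(\tilde q)\ge f(q)+t\log(1-\frac1{2t})\ge Z-2$. By concavity,
$$
\sum_i\Big(\frac1{\ell_i(\tilde q)}-1\Big)=\nabla f(\tilde q)\cdot(o-\tilde q)\le(2t-1)\big(f(\tilde q)-f(q)\big)\le2t .
$$
Therefore, for $v\in\frac\epsilon4E_{\tilde q}$,
$$
f(\tilde q+v)+f(\tilde q-v)-2f(\tilde q)=\sum_i\log\Big(1-\frac{(\nabla\ell_i\cdot v)^2}{\ell_i(\tilde q)^2}\Big)\ge-\frac{\epsilon^2}8\sum_i\frac1{\ell_i(\tilde q)}\ge-1 .
$$
Since $f(\tilde q-v)\le Z$, we obtain $f\ge Z-5$ on $T_q$.

*Step 4: the mass of the tube.* Using an $\ell$ that attains $L$, choose at least $c(1+L/\epsilon)$ points $q$ on the segment at mutual $\rho$-distances greater than $2C_0\epsilon$. The corresponding sets $T_q$ are disjoint. Their union $T$ lies in $D_t$ and satisfies
$$
\mu(T)\ge c\epsilon^{d-1}(\epsilon+L).
$$
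It remains to show that $(\epsilon+L)G\ge c/\sqrt z$ on $T$. On $T$ we have $\rho(0,\cdot)\le R+C_0\epsilon$.

- If $r\le\frac12$, then $\eta\ge c/\sqrt z$, so $\epsilon+L\ge c(\epsilon+R)/\sqrt z$. The first term of $G$ suffices.
- If $r>\frac12$, then $\sqrt\Delta\le a+C_0\epsilon$ on $T$. Step 2 gives $L\ge c(R+a)/z$ and $L^2\ge cRa/z$. Hence $(\epsilon+L)^2\ge c(R+\epsilon)(a+\epsilon)/z$, and the second term of $G$ suffices.

Thus $\int_Te^fp_*\ge ce^Z\epsilon^{d-1}/\sqrt z$, as required.

*Step 5: the bound on $\mathfrak c$.* Let $\lambda\in\Omega$ and $y\in K\cap\lambda^\perp$. The function $\lambda'\mapsto(1+\lambda'\cdot y)/(1+o\cdot y)$ belongs to $\mathcal L$. This gives $(y\cdot v)^2\le(1+o\cdot y)\|v\|_\lambda^2$. Integrating, every silent law $Q$ has $v^\top\Sigma_Qv\le\|v\|^2_\lambda$.

So the projection of $E_\lambda$ onto $\lambda^\perp$ has volume at most $C/J(\lambda)$. The chords of $E_\lambda$ parallel to $\lambda$ have length at most $2|\lambda|/\|\lambda\|_\lambda$, and $\|\lambda\|_\lambda\ge\rho(0,\lambda)$. Hence
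$$
\frac{J(\lambda)}{|\lambda|}\le\frac{Cw(\lambda)}{\rho(0,\lambda)}\le CG(\lambda)w(\lambda).
$$
The right side has integral at most $C$. ∎

## Appendix B. Applications of Theorem 4

**Means on a convex body.** Let $K$ be compact and convex with $0\in\operatorname{int}K$. Each section $K\cap\lambda^\perp$ contains a relative neighborhood of $0$, so $J>0$.

A silent law for $\lambda$ can be projected onto a nearby hyperplane and then shrunk back into $K$ by a factor close to one. So $J$ is also lower semicontinuous, and the class is regular.

For the unit ball with $\mathcal I=\emptyset$, the set $\Lambda$ is the unit ball. The arithmetic–geometric mean inequality gives $J=(d-1)^{-(d-1)/2}$. Therefore
$$
\mathfrak c=\frac{2}{(2(d-1))^{d/2}\,\Gamma(d/2)}.
$$

**Heavy tails.** Consider the laws on $\mathbb R$ with $\mathbb EX\ge m$ and $\mathbb E|X|^\alpha\le B$, where $\alpha>1$ and $|m|^\alpha<B$. Here $Y=(m-X,|X|^\alpha-B)$ and $\mathcal I=\{1,2\}$. The set $\Lambda$ is bounded, because some value of $Y$ has both coordinates negative. It has nonempty interior, because $\alpha>1$.

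For $\lambda\in\Omega$, the function $x\mapsto\lambda\cdot y(x)$ is strictly convex, coercive and negative at $m$. It has two roots $x_-<m<x_+$, which depend continuously on $\lambda$. The only silent law is the law on these two roots with mean $m$. Hence
$$
J(\lambda)=\frac{|\lambda|}{\lambda_2}\sqrt{(x_+-m)(m-x_-)},
$$
and the class is regular.

For $\alpha=2$, the product under the root equals $\sigma^2:=B-m^2$. Writing $\lambda=s(2k,1)$, the set $\Omega$ is given by $k>0$ and $0<s<((k-m)^2+\sigma^2)^{-1}$. So
$$
\mathfrak c=\frac\sigma\pi\int_0^\infty\frac{dk}{(k-m)^2+\sigma^2}=\frac12+\frac1\pi\arcsin\frac m{\sqrt B}.
$$

The next proposition shows that the hypotheses of Theorems 4(b) and 7(b) hold widely.

**Proposition 9.** *(a) If $K$ is semialgebraic, or more generally definable in an o-minimal expansion of the real field, then the class is tame.*

*(b) Let $g$ be real analytic near $[0,1]$, with $1,g_1,\dots,g_d$ linearly independent on $[0,1]$. Take $K=g([0,1])-m$ and $\mathcal I=\emptyset$. For almost every $m\in\operatorname{conv}g([0,1])$, the class is tame and $\mathfrak c>0$.*

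**Proof.** (a) By Carathéodory's theorem, the laws in the definition of $J$ may be restricted to a bounded number of atoms. So $J$ is definable. By cell decomposition (van den Dries, 1998), it is continuous on an open subset of $\Omega$ of full measure. Let $U$ be the part of that subset on which $J>0$.

(b) The set $K$ is compact and subanalytic, so (a) gives tameness. Let $\Phi(x,\omega):=\sum_{i=1}^d\omega_ig(x_i)$, for $x\in[0,1]^d$ and probability vectors $\omega$. By the Fenchel–Bunt theorem for connected sets, $\Phi$ maps onto $\operatorname{conv}g([0,1])$.

By Sard's theorem, almost every $m$ is a regular value of $\Phi$ on each open face of its domain. For such $m$, the implicit function theorem moves any preimage into the interior of the domain. So the interior fibre over $m$ is a nonempty manifold of dimension $d-1$.

Each determinant
$$
\det\big(g'(x_i),\,g(x_2)-g(x_1),\dots,g(x_d)-g(x_1)\big),\qquad1\le i\le d,
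$$
is analytic. By linear independence, none vanishes identically. Their zero sets are therefore null. By the coarea formula, almost every fibre contains a point at which all $d$ determinants are nonzero.

Thus $m$ lies in the relative interior of a $(d-1)$-simplex whose vertices are on the curve, and the curve crosses the hyperplane of this simplex transversally at each vertex. The same then holds for all nearby hyperplanes through $m$. So $J>0$ on an open set of directions. As $0\in\operatorname{int}\Lambda$, this gives $\mathfrak c>0$. ∎

## Appendix C. Does the iterated logarithm survive on finite alphabets?

Let $K$ be finite and $\mathcal I=\emptyset$, so that $\mathfrak c=0$. Call a subspace *balanced* if it is spanned by the support of a law in $\mathcal P$. Sums of balanced subspaces are balanced.

Let $h$ be the greatest length of a chain $\{0\}\ne F_1\subsetneq\dots\subsetneq F_h$ of balanced subspaces. For example, $h=1$ for the vertices of a simplex, and $h=d$ for $\{\pm e_1,\dots,\pm e_d\}$.

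**Theorem 10.** *In this setting, for every $\mathbf P\in\mathfrak P$,*
$$
\limsup_{t\to\infty}\frac{Z_t}{\log\log t}\le h\qquad\text{almost surely},
$$
*and equality holds almost surely for some $\mathbf P\in\mathfrak P$.*

**Proof.** *Upper bound.* Let $\Sigma_1,\dots,\Sigma_m$ be the second-moment matrices of the vertices of the polytope $\mathcal P$. The sum of the conditional second-moment matrices up to time $t$ has the form $\sum_aN_a\Sigma_a$, with $0\le N_a\le t$.

Order the $N_a$ decreasingly, and keep only the terms that enlarge the range. At most $h$ terms are kept, and they dominate the others up to a constant factor. Round their coefficients up to elements of $\{1,2,4,\dots\}$. This shows that, for $t\le2^n$, the matrix $\mathrm{Id}+\sum_aN_a\Sigma_a$ is within a constant factor of a member of a deterministic family $\mathcal A_n$. These families are nested, and $|\mathcal A_n|=O(n^h)$.

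Apply Lévy's extension of the Borel–Cantelli lemma to the count of each letter. It shows that $V:=\mathrm{Id}+\sum_{i\le t}Y_iY_i^\top$ is within a random constant factor of the same member $A\in\mathcal A_n$.

Put $z:=1+Z_t$. Radial optimality gives $\sum s_i/(1+s_i)\ge0$. Hence $Z_t\ge\sum\chi(s_i)\ge c\sum s_i^2$, and so $\widehat\lambda_t^\top V\widehat\lambda_t\le Cz$.

For a small constant $c_0$, the half-ellipsoid
$$
E:=\Big\{\lambda:\lambda^\top V\lambda\le c_0,\ \ \lambda\cdot\sum_{i\le t}Y_i\ge0\Big\}
$$
lies in $\Lambda$, and $f_t\ge-1$ on it. By concavity, $f_t\ge Z_t-2$ on $(1-\frac1z)\widehat\lambda_t+\frac1zE$. Therefore, for a random $c>0$ that does not depend on $t$,
$$
\int_\Lambda e^{f_t(\lambda)}\frac{\sqrt{\det A}}{(1+\lambda^\top A\lambda)^d}\,d\lambda\ge c\,e^{Z_t}z^{-2d}.
$$
For each fixed $A$, the left side is a nonnegative supermartingale with initial value at most $C_d$.

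Enumerate $\bigcup_n\mathcal A_n$ in order of appearance, and give the $k$-th matrix the weight $1/(k\log^2(k+1))$. The weighted sum of the supermartingales is almost surely bounded. Hence
$$
e^{Z_t}(1+Z_t)^{-2d}=O\big((\log t)^h(\log\log t)^2\big),
$$
which proves the upper bound.

*Lower bound.* We use the standard estimate behind the lower half of the classical law. Let $S_n$ be a random walk with bounded, centered steps of variance one, and let $x:=(1-\varepsilon)\log\log N$. Then
$$
\mathbb P\big(\exists n\in[N,N^2]:S_n\ge\sqrt{2xn}\big)\to1\qquad(N\to\infty).\tag{10}
$$
To see this, split the walk at the times $n=q^kN$, with $q$ large. There are of order $\log N$ independent increments. By Cramér's moderate deviation theorem, each exceeds $\sqrt{(2-\varepsilon)n\log\log N}$ with probability at least $(\log N)^{-1+\varepsilon/4}$. By Bernstein's inequality, with probability tending to one, all the preceding sums $S_{n/q}$ exceed $-2\sqrt{(n/q)\log\log N}$. This proves (10).

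Take a longest chain, and put $F_0:=\{0\}$. Choose laws $Q_k\in\mathcal P$ whose supports span $F_k$. Choose $v_k\in F_k\cap F_{k-1}^\perp$ with $v_k^\top\Sigma_{Q_k}v_k=1$. Put $N_k:=N^{5^{h-k}}$.

An *epoch* runs the stages $k=h,\dots,1$ in that order. Stage $k$ samples i.i.d. from $Q_k$. It stops at the first $n_k\in[N_k,N_k^2]$ at which its own sum of $v_k\cdot Y_i$ is at least $\sqrt{2xn_k}$, or at $N_k^2$ if there is no such time. By (10), all stages succeed with probability tending to one.

At the end of the epoch, evaluate $f_t$ at
$$
\lambda:=\sum_{l=1}^h\sqrt{2x/n_l}\,v_l .
$$
During stage $k$, the terms with $l>k$ are orthogonal to the data. The terms with $l<k$ contribute $O(\sqrt x\,N_k^2N_k^{-5/2})=o(1)$ in total. By Taylor's theorem and the strong law, the term $l=k$ contributes at least $2x-(1+o(1))x$, with probability tending to one. A past of bounded length contributes $o(1)$, since $\lambda\to0$.

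So $Z_t\ge(h-o(1))x$ with probability tending to one, and $\log\log t\sim\log\log N$. Run independent epochs with $\varepsilon\to0$ and with $N$ growing fast enough. The second Borel–Cantelli lemma gives $\limsup Z_t/\log\log t\ge h$ almost surely. ∎
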